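\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cost}{\mathsf C}

\title{The Communication and Disclosure Cost of\\ Faithful Federated Data Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated synthesis aims to produce an artificial table that can replace real data held by several clients. This paper determines how much the clients must send, and how much they must reveal, for the replacement to be valid in every downstream analysis. We call a protocol faithful if its output is within total variation $\alpha$ of $B$ independent real rows. For mixed-type data with $d$ continuous columns and a positive $s$-H\"older density, let $N=(B/\alpha^2)^{d/(2s)}$. If each client has $m$ rows, and together they have a constant factor more than $B$, then for small $\alpha$ the optimal communication is
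\[
\Theta\bigl(B\log(1+N/m)\bigr)\quad\text{bits},
\]
for every $s$ and $d$. The lower bound covers all interactive protocols, and one round attains it. We also treat unequal clients and surplus data. Faithful synthesis can cost polynomially more than optimal density estimation. When $s<d/2$, uploading rounded raw rows is optimal up to a constant. The same threshold $N$ governs disclosure. When $m\ll N$, for every faithful protocol there is a nearly uniform population under which the server can locate almost $B$ real rows and name their owners, whatever summaries the clients send.
\end{abstract}

\section{Introduction}

Synthetic tables let analysts work with data that cannot be pooled. Several federated generators are now available, including the marginal-based method of \cite{hetero} and the nonparametric method FITS of Cao, Zhang and Bi \cite{fits}. FITS jitters the discrete columns, estimates conditional distribution functions from local linear summaries, and samples by the chain rule. Its authors prove that each conditional estimate is uniformly consistent. Their aims are a faithful table, little communication, and no transfer of raw records.

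These aims raise three questions about all protocols. (i) How many bits are needed if the whole table is to behave like a real sample? (ii) When are aggregated summaries cheaper than the rows themselves? (iii) Can summaries that support a faithful table keep the rows hidden?

We measure fidelity by the total variation distance between the law of the table and that of a real sample. This is Le Cam's criterion \cite{lecam}, also used in sample amplification \cite{amplify} and private multi-sampling \cite{cheu}. It is stronger than the consistency proved in \cite{fits}: every test, confidence interval or trained model has the same distribution, up to $\alpha$, as it would on real data.

Existing theory answers related questions. Optimal rates for distributed density \emph{estimation} are studied in \cite{bho,acst,zaman} and, for all local sample sizes up to logarithms, in \cite{yuan}. Hayashi and Tan \cite{hayashi} compress a sample from a regular $k$-parameter model to $\frac k2\log n$ bits to first order. They find that an encoder who sees only data does as well as one who knows the parameter. The works \cite{choi,kobus} communicate many samples from a law known to the sender, and \cite{act} simulates samples from a discrete law when each client holds one observation. To our knowledge, matching bounds for nonparametric synthesis from data were not known, even for one client.

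Our contributions are as follows.

On the methodological side, we introduce a \emph{moment-preserving jitter}. A client moves each row inside a small cell while holding local polynomial moments fixed. The result is almost a real sample, at any order of smoothness, yet a subsample of it carries little information about the input. It can therefore be sent cheaply.

On the theoretical side, Theorem~\ref{thm:main} shows that a synthetic row obtained from a client of size $m$ has a price of order $\log(1+N/m)$ bits, and that an optimal protocol buys the cheapest rows. Summaries give $o(1)$ bits per row only when $m\gg N$. Theorem~\ref{thm:leak} shows that when $m\ll N$ and the table is comparable in size to the data, each synthetic row discloses almost one real row. Theorem~\ref{thm:sparse} gives a tabular model in which synthesis is exponentially more expensive than estimation.

Several ingredients are borrowed. Resampling given a sufficient statistic is classical and is central to \cite{amplify}. The resolution $B^{d/(2s)}$ is familiar from asymptotic equivalence \cite{carter}, and a factor of the form $\log(1+N/m)$ occurs in distributed estimation on $N$ symbols \cite{aclst}. We use channel simulation \cite{harsha,li} against a mixture over a net \cite{yang}. Our lower bound builds on the Fisher information method of \cite{bho,bo}. The disclosure argument is related to score attacks \cite{score} and to the count identity of Bi et al.\ \cite{copy}, which concerns a single output of a centralized generator. Theorem~\ref{thm:leak} concerns the transcript, and applies even when the pooled data fill every cell many times.

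Section~\ref{sec:back} gives the setup. Section~\ref{sec:method} describes the protocol, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:concl} lists what remains open. The appendices contain the tools and all proofs.

\section{Background}\label{sec:back}

\subsection{Federated setup and notation}

A row belongs to $\cX=\varUpsilon\times[0,1]^d$, where $d\ge1$ and the finite set $\varUpsilon$ lists the $q$ possible values of the discrete columns. Thus $\cX$ is a union of $q$ unit cubes. Densities are taken with respect to the uniform probability $\mu$ on $\cX$.

Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. The class $\cF$ consists of the densities $f$ such that, on each cube, the derivatives of $\log f$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $L$. Write $P_f$ for the law with density $f$.

Client $k\in[K]$ holds a dataset $\cH_k$ of $m_k$ rows. As in \cite{fits}, all $M=\sum_km_k$ rows are independent with a common law $P_f$. The sizes $m_k$ and the class $\cF$ are known.

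Logarithms are natural. We write $\KL$ for relative entropy, $I$ for mutual information, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout, $\eta\in(0,1)$ is a fixed slack parameter. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,s,L,q,\eta$ unless stated otherwise.

\subsection{Protocols and faithfulness}

All parties see a random variable $U$, independent of the data, which includes the server's randomness. At each step the server uses $U$ and the bits posted so far either to stop or to call a client. That client posts one bit, computed from its rows, its private coins, $U$ and the earlier bits. The protocol stops almost surely. The \emph{transcript} $T$ consists of $U$ and all posted bits, and the output $Y\in\cX^B$ is a function of $T$. Broadcasts by the server are therefore free, and the number of rounds is unrestricted.

A protocol is \emph{$\alpha$-faithful} if
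\[
\sup_{f\in\cF}\TV\bigl(\Law_f(Y),P_f^{B}\bigr)\le\alpha .
\]
Its cost is the supremum over $f$ of the expected number of posted bits. Let $\cost$ be the infimum of the cost over $\alpha$-faithful protocols.

\section{The Proposed Method}\label{sec:method}

Subsection~\ref{sub:jitter} defines the random map that a client applies to its data. Subsection~\ref{sub:protocol} explains how the server obtains the output of that map.

\subsection{Moment-preserving jitter}\label{sub:jitter}

Uniform jitter in a cell of side $h$ distorts a smooth density by order $h$, however large $s$ is. We remove this distortion by conditioning the jitter on local moments. Conditioning could fix the rows almost exactly, so the moments are shared with auxiliary rows that are never output.

The inputs are a multiset $\cH$ of $m$ rows, a resolution $\nu\ge2$, and an output size $b\le b_0:=\lceil m/(1+\eta)\rceil$. Let $\Phi:[0,1]^d\to[0,1]^r$ list the monomials of degrees $1,\dots,\ell$. Set
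\[
\nu_-=\min(m,\nu),\qquad H_0=\nu_-^{-1/d},\qquad n_0=\max(1,2\ell r),\qquad n=n_0\lceil m/\nu\rceil .
\]
Let $h$ be the largest power of $1/2$ not exceeding $H_0(\nu_-/\nu)^{\max(s,1)/d}$. The \emph{cells} are the dyadic cubes of side $h$ in $\cX$.

\paragraph{Algorithm 1: moment-preserving jitter.}
\begin{enumerate}
\item Put the rows in random order $X_1,\dots,X_m$. Call the first $b_0$ \emph{main} and the others \emph{auxiliary}. Let $\Delta_i$ be the cell containing $X_i$.
\item Start from the $q$ unit cubes. Split a cube of side greater than $h$ into its $2^d$ children whenever every child contains at least $n$ auxiliary rows, and recurse. Call the terminal cubes \emph{blocks}. A block is \emph{active} if $\ell\ge1$ and it contains at least $n$ auxiliary rows.
\item For each active block $V$, with lower corner $z$ and side $H$, compute
\[
\xi_V=\sum_{i:X_i\in V}\Phi\bigl((X_i-z)/H\bigr).
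\]
\item Draw $(Y_1,\dots,Y_m)$ from $\prod_i\mathrm{Unif}(\Delta_i)$, conditioned to give the same vector $\xi=(\xi_V)_V$.
\item Return $b$ of the rows $Y_1,\dots,Y_{b_0}$, drawn at random without replacement.
\end{enumerate}

Step 4 uses a regular conditional distribution. Let $\cJ_\cH$ be the law of the output given $\cH$. It does not depend on $f$.

\begin{prop}[Fidelity and information]\label{prop:jitter}
If $\cH$ consists of $m$ independent rows from $f\in\cF$, then
\begin{align}
\KL\bigl(\E\cJ_\cH\,\|\,P_f^b\bigr)&\le Cb\,\nu^{-2s/d},\label{eq:fid}\\
\E\,\KL\bigl(\cJ_\cH\,\|\,P_f^b\bigr)&\le Cb\bigl\{\log(1+\nu/m)+\nu^{-2s/d}\bigr\}.\label{eq:info}
\end{align}
\end{prop}

\subsection{One-round federated synthesis}\label{sub:protocol}

By the standard entropy bound for H\"older balls, $\cF$ has a sup-norm net $\cF_b\subset\cF$ of radius $b^{-s/(2s+d)}$ with $\log|\cF_b|\le Cb^{d/(2s+d)}$. Let $\Gamma_b$ be the average of $P_g^b$ over $g\in\cF_b$. Take $\nu=C_0(B/\alpha^2)^{d/(2s)}$ with $C_0$ a large constant.

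\paragraph{Algorithm 2: federated synthesis.}
\begin{enumerate}
\item In decreasing order of $m_k$, assign $b_k=\lceil m_k/(1+\eta)\rceil$ rows to client $k$ until $B$ rows are assigned, reducing the last assignment if necessary.
\item For each client used, the public randomness supplies its own infinite sequence of independent tables with law $\Gamma_{b_k}$.
\item Using Lemma~\ref{lem:sim}, the client selects a table in this sequence with law $\cJ_{\cH_k}$ and sends its index.
\item The server concatenates the selected tables.
\end{enumerate}

\begin{rem}[Without shared randomness]\label{rem:private}
Each client used can instead send its cell counts and rounded moments, and leave Steps 4 and 5 of Algorithm 1 to the server. This is also $\alpha$-faithful, and client $k$ sends a deterministic message of $O(\min(m_k,\nu)\log(m_k\nu))$ bits; see Appendix~\ref{app:private}. For equal clients with $M=O(B)$, this is within a factor $O(\log(B/\alpha))$ of the optimum.
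\end{rem}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{ass}\label{ass}
We have $B\ge1$, $M\ge(1+\eta)B$ and $0<\alpha\le\alpha_0$, where $\alpha_0>0$ is a sufficiently small constant depending only on $d,s,L,q,\eta$.
\end{ass}

The error $\alpha$ may be fixed or may decrease at any rate. Define
\[
N=(B/\alpha^2)^{d/(2s)},\qquad R=B^{d/(2s+d)},\qquad w_k=\log(1+N/m_k).
\]
We regard $w_k$ as the price of a row at client $k$. The price of the cheapest $t$ rows is
\[
W(t)=\min\Bigl\{\sum_kb_kw_k:\ b_k\in[0,m_k],\ \sum_kb_k\ge t\Bigr\},\qquad t\le M.
\]
Finally, let $\Lambda=1+\log(M/B)\max_k\min(w_k,1/w_k)$. Note that $\Lambda\le1+\log(M/B)$.

\subsection{The optimal communication cost}

\begin{thm}[Communication]\label{thm:main}
Under Assumption~\ref{ass}, for all client sizes,
\[
c\Bigl\{R+\frac{W((1-\eta)B)}{\Lambda}\Bigr\}\le\cost\le C\bigl\{R+W((1+\eta)B)\bigr\}.
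\]
Algorithm 2 attains the upper bound in one round.
\end{thm}

The proof is in Appendix~\ref{app:main}. For the lower bound, we perturb the uniform density on about $N$ cells by amounts of order $\alpha/\sqrt B$. None of these perturbations can be estimated from $B$ rows. Together, however, they move the law of a real table by a large multiple of $\alpha$, so the transcript must respond to them. A Poincar\'e inequality then shows that the transcript retains the Fisher information of almost $B$ rows. We bound the number of bits that each client needs to supply its share.

For equal clients $W(t)=t\log(1+N/m)$, which gives the following.

\begin{cor}[Equal clients]\label{cor:equal}
Let Assumption~\ref{ass} hold with $m_k=m$ for all $k$, and fix $\gamma>1$. With constants that may depend on $\gamma$,
\[
\cost\asymp B^{d/(2s+d)}+B\log\Bigl(1+\frac{(B/\alpha^2)^{d/(2s)}}{m}\Bigr)
\]
in each of the following cases: (a) $M\le\gamma B$; (b) $m\ge N\log(M/B)$; (c) $m\le N(B/M)^{1/\gamma}$. In case (a) the first term can be dropped.
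\end{cor}

\begin{proof}
In each case $\Lambda\le1+\gamma$. In case (a), $B\log(1+N/m)\gtrsim\min(B,N)\ge R$.
\end{proof}

\begin{rem}[Raw rows can be optimal]
Let $s<d/2$ and $M=O(B)$. Since $B\le N^{2s/d}$, every price satisfies $w_k\asymp\log N$. Hence $\cost\asymp B\log(B/\alpha)$, however the rows are divided among clients. This is the cost of uploading $B$ rows rounded to polynomial precision. For $s=2$ it applies as soon as there are five continuous columns.
\end{rem}

\begin{rem}[Synthesis and estimation]
Let $\alpha$ be fixed and $M\asymp B$. A single client can send a minimax-rate density estimate in $O(R)$ bits by rounding it to $\cF_B$. A sender who knows $f$ can also deliver an exact table in $O(R)$ bits, by Lemma~\ref{lem:sim} with reference $\Gamma_B$. A client who has only data needs order $B^{d/(2s)}$ bits when $s\ge d/2$, and order $B\log B$ otherwise. Thus the parametric equivalence of the two kinds of encoder \cite{hayashi} fails by a polynomial factor. With many equal clients, $d=1$ and Sobolev smoothness $s>1/2$, estimation at the centralized rate takes $\min(m,R)$ bits per client up to logarithms \cite{yuan}. Synthesis over $\cF$ takes $\min(m,N)$ bits per client up to a logarithm.
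\end{rem}

\subsection{Disclosure of real rows}

Fix a partition of $\cX$ into $J$ congruent cubes. An \emph{attack} lists at most $m_k$ of these cells for each client $k$. A \emph{hit} is a pair $(k,j)$ such that cell $j$ is listed for client $k$ and contains a row of $\cH_k$. A hit identifies the owner of a real row and all its discrete values, and gives its continuous values to precision of order $J^{-1/d}$.

\begin{thm}[Disclosure]\label{thm:leak}
Under Assumption~\ref{ass} there is such a partition, with $J\asymp N$, for which the following holds. For every $\alpha$-faithful protocol there are a density $f\in\cF$, with $|f-1|\le\eta$ and mass exactly $1/J$ in every cell, and a randomized attack based on $T$, such that
\[
\E_f[\text{number of hits}]\ge(1-\eta)B-\frac2J\sum_km_k^2 .
\]
This remains true if the messages are real vectors of any length. Under the same $f$, an attack that does not see $T$ has at most $J^{-1}\sum_km_k^2$ expected hits.
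\end{thm}

If $M=O(B)$ and $\max_km_k=o(N)$, the transcript raises the number of hits from $o(B)$ to at least $(1-\eta-o(1))B$. The leading constant is optimal, because uploading $B$ rounded rows allows at most $B+J^{-1}\sum_km_k^2$ expected hits. In this regime, making each upload a many-to-one function of the local data does not prevent disclosure. The theorem assumes that the server sees each client's messages, so it does not cover secure aggregation across clients.

\subsection{An unknown interaction}

The cost of synthesis need not be controlled by the metric entropy of the model. Let $P_0$ be uniform on $\{-1,1\}^p$, and let $\chi_1,\dots,\chi_D$ be the products of the columns in $D$ distinct nonempty sets. Replace $\cF$ by the model with one unknown interaction,
\[
\{(1+a\chi_j)P_0:\ |a|\le1/2,\ j\in[D]\}.
\]

\begin{thm}[One unknown interaction]\label{thm:sparse}
Suppose that $K$ clients have $m$ rows each, $B\le Km\le B/\eta$, $\alpha\le\alpha_0(\eta)$, and $m\ge1600\,D\log^2(em)/\eta$. Then, for this model,
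\[
\eta KD/128\le\cost\le KD\lceil\log_2(m+1)\rceil .
\]
\end{thm}

A single client can send an estimate of $(j,a)$, rounded to precision $B^{-1/2}$, in $O(\log(DB))$ bits. For $B$ polynomial in $D$, synthesis is therefore exponentially more expensive. Sparsity is known not to help distributed estimation when no machine can detect the signal alone \cite{braverman}. Here the obstruction is present even when one client holds all the data.

\section{Conclusion}\label{sec:concl}

The resolution $N=(B/\alpha^2)^{d/(2s)}$ determines when aggregation helps faithful synthesis. Clients much larger than $N$ can supply a table at a vanishing number of bits per row. Clients much smaller than $N$ cannot, and if the table is comparable in size to the data, they must disclose real rows.

Three questions remain. First, when $M\gg B$ and some client sizes are near $N$, our bounds differ by the factor $\Lambda\le1+\log(M/B)$; we have not closed this gap. Second, our protocols are not computationally efficient as stated. Third, we have not determined the exact order of the cost without shared randomness.

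\appendix

\section{Useful tools}

We use the Donsker--Varadhan inequality and a consequence of Cauchy--Schwarz:
\begin{align}
\E_Qg&\le\KL(Q\|P)+\log\E_Pe^{g},\label{eq:dv}\\
|\E_Qg-\E_{Q'}g|&\le d_H(Q,Q')\,(2\E_Qg^2+2\E_{Q'}g^2)^{1/2}.\label{eq:hel}
\end{align}
We also use the Poincar\'e inequality $\mathrm{Var}\,g\le\E|\nabla g|^2$ for a standard Gaussian vector conditioned on a cube \cite{bl}.

\begin{lem}[Poisson functional representation \cite{li}]\label{lem:sim}
Let a sender and a receiver share independent $Z_1,Z_2,\ldots$ with law $\Gamma$. A sender who knows a law $Q\ll\Gamma$ can select an index $i$ with $Z_i\sim Q$ and $\E\log i\le\KL(Q\|\Gamma)+2$. The index has a prefix-free code of length at most $2\log_2i+1$.
\end{lem}

\begin{lem}[Proposition 2.1 in \cite{sw}, rescaled]\label{lem:vdc}
Let $p$ be a real polynomial of degree at most $\ell$ on $\mathbb R^d$, where $\ell\ge1$, and let $\|p\|$ be the Euclidean norm of its nonconstant coefficients. If $g$ is $C^1$ on the ball of radius $\sqrt d$ about the origin, then $|\int_{[0,1]^d}e^{\mathrm ip}g|\le C_{d,\ell}\|p\|^{-1/\ell}\|g\|_{C^1}$.
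\end{lem}

\begin{lem}[Theorem 1.1 in \cite{zhai}]\label{lem:clt}
Let $Z$ be a sum of $m$ i.i.d.\ centered vectors in $\mathbb R^D$ with covariance $\Sigma$ and norm at most $\beta$. Then $W_2(Z/\sqrt m,\mathcal N(0,\Sigma))\le5\sqrt D\,\beta\log(em)/\sqrt m$.
\end{lem}

The next two facts are standard; we include their short proofs.

\begin{lem}[Han's inequality]\label{lem:han}
Let $Q$ be a law on $\cX^{b_0}$, and let $Q^{(b)}$ be the law of $b$ of its coordinates drawn at random without replacement. Then $\KL(Q^{(b)}\|P^b)\le(b/b_0)\KL(Q\|P^{b_0})$.
\end{lem}

\begin{proof}
By convexity we may symmetrize $Q$. For exchangeable $Y\sim Q$, the chain-rule terms $\E\KL(\Law(Y_i\mid Y_1,\dots,Y_{i-1})\|P)$ are nondecreasing in $i$, again by convexity.
\end{proof}

\begin{lem}[Transcripts]\label{lem:transcript}
Fix $f$ and put $I_k=I(\cH_k;T)$. The datasets $\cH_1,\dots,\cH_K$ are conditionally independent given $T$, also when messages are real vectors. For binary messages, $\sum_kI_k$ is at most the expected number of bits.
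\end{lem}

\begin{proof}
Adjoin each client's coins to its data. These $K$ variables are independent given $U$. Given the past, each message is a function of one of them, so conditioning on it preserves their independence. Next, independence of the datasets gives $\sum_kI_k\le I(\cH_1,\dots,\cH_K;T)$. This is at most the entropy of the posted string given $U$. The possible strings are prefix-free given $U$, so this entropy is at most the expected length.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Subsections~\ref{app:fid} and~\ref{app:info} prove Proposition~\ref{prop:jitter}, and Subsection~\ref{app:upper} deduces the upper bound. The remaining subsections prove the lower bound.

\subsection{Fidelity of the jitter}\label{app:fid}

The shuffled rows $X_1,\dots,X_m$ are i.i.d. Let $H_i$ be the side of the block containing $X_i$.

\paragraph{Block sizes.}
Suppose that $H_i=t>H_0$. Then $t>h$, so the dyadic cube of side $t$ containing $X_i$ has a child with fewer than $n$ auxiliary rows. Each child has probability at least $ct^d$. There are at least $\eta m/(1+\eta)-2$ auxiliary rows other than row $i$. Condition on $X_i$, and apply $\mathbb P(Z<n)\le e^n\E e^{-Z}$ to the binomial count $Z$ in each child. This gives
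\[
\mathbb P(H_i=t)\le C\exp(n-cmt^d).
\]
We have $n\le2n_0mH_0^d$ and $mH_0^d\ge1$. The bound is therefore at most $C\exp\{-c(t/H_0)^d\}$ once $t/H_0$ exceeds a constant. Summing over dyadic $t$ gives
\begin{equation}\label{eq:H}
\E H_i^{2(s-1)_+}\le CH_0^{2(s-1)_+}.
\end{equation}

\paragraph{An invariant law.}
Condition on $\Delta=(\Delta_1,\dots,\Delta_m)$, which determines the blocks. Let $P_\Delta$ and $Q_\Delta$ be the conditional laws of $(X_i)_{i\le m}$ and $(Y_i)_{i\le m}$. Thus $P_\Delta$ is the product of the normalized restrictions of $f$ to the cells $\Delta_i$.

For an active block $V$, let $p_V$ be the Taylor polynomial of degree $\ell$ of $\log f$ at its lower corner. For other blocks put $p_V=0$. Let $\tilde P_\Delta$ be the product law in which row $i$, in block $V$, has density proportional to $e^{p_V}$ on $\Delta_i$.

The density of $\tilde P_\Delta$ with respect to $\prod_i\mathrm{Unif}(\Delta_i)$ is a function of $\xi$. Hence Step 4 leaves $\tilde P_\Delta$ invariant. It maps $P_\Delta$ to $Q_\Delta$, so data processing gives
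\[
\KL(Q_\Delta\|\tilde P_\Delta)\le\KL(P_\Delta\|\tilde P_\Delta).
\]

Let $\omega_i$ be the oscillation of $\log f-p_V$ on $\Delta_i$. We claim that
\[
\omega_i\le Ch^{\min(s,1)}H_i^{(s-1)_+}.
\]
For $s\le1$ this is the H\"older condition. For $s>1$ and active $V$, the gradient of the Taylor remainder is $O(H_i^{s-1})$ on $V$. For $s>1$ and inactive $V$, the block is a whole unit cube, so $H_i=1$ and the Lipschitz bound suffices. The choice of $h$ gives $h^{\min(s,1)}H_0^{(s-1)_+}\le\nu^{-s/d}$. By \eqref{eq:H}, $\E\omega_i^2\le C\nu^{-2s/d}$.

The $i$th factors of $P_\Delta$ and $\tilde P_\Delta$ have density ratio in $[e^{-\omega_i},e^{\omega_i}]$, and $\omega_i\le C$. Their $\chi^2$ and $\KL$ divergences, in either order, are thus at most $C\omega_i^2$. Applying \eqref{eq:dv} to $\log(d\tilde P_\Delta/dP_\Delta)$ gives
\[
\KL(Q_\Delta\|P_\Delta)\le2\KL(Q_\Delta\|\tilde P_\Delta)+\log\E_{\tilde P_\Delta}\frac{d\tilde P_\Delta}{dP_\Delta}\le C\sum_i\omega_i^2 .
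\]
Consequently,
\begin{equation}\label{eq:both}
\E\KL(Q_\Delta\|\tilde P_\Delta)+\E\KL(Q_\Delta\|P_\Delta)\le Cm\nu^{-2s/d}.
\end{equation}
Each $Y_i$ lies in the same cell as $X_i$. By the chain rule, the second term equals $\KL(\Law(Y_1,\dots,Y_m)\|P_f^m)$. Restrict to the main rows and apply Lemma~\ref{lem:han}. Since $b_0\ge m/2$, this proves \eqref{eq:fid}.

\subsection{Information carried by the jitter}\label{app:info}

The following lemma shows that the auxiliary rows hide the main rows.

\begin{lem}\label{lem:density}
Let $V$ be an active block of side $H$ with $n'$ auxiliary rows. Under $\tilde P_\Delta$, their contribution to $\xi_V$ has a density on $\mathbb R^r$ bounded by $C(H/h)^{\ell r}(n')^{-r/2}$.
\end{lem}

\begin{proof}
Put $\rho=h/H\le1$. In the coordinates of $V$, an auxiliary row is $y+\rho u$, where $y\in[0,1]^d$ is fixed and $u\in[0,1]^d$ is random. The density of $u$ is the exponential of a polynomial with bounded coefficients. We first show that every polynomial $p$ of degree at most $\ell$ satisfies
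\begin{equation}\label{eq:cf}
|\E e^{\mathrm ip(u)}|\le(1+c\|p\|^2)^{-1/(2\ell)} .
\end{equation}
For $\|p\|$ above a large constant, this follows from Lemma~\ref{lem:vdc}. Below that constant, the lower bound on the density of $u$ gives
\[
1-|\E e^{\mathrm ip(u)}|^2\ge c\iint\{1-\cos(p(u)-p(u'))\}\,du\,du'\ge c'\|p\|^2 .
\]
The last step uses Taylor expansion for small $\|p\|$, and positivity and compactness otherwise. This proves \eqref{eq:cf}.

Translation by $y$ acts on polynomials modulo constants with a uniformly bounded inverse. Hence $p(u)=\langle t,\Phi(y+\rho u)\rangle$ has $\|p\|\ge c\rho^\ell|t|$. The auxiliary rows are independent and $n'\ge n_0=2\ell r$. By \eqref{eq:cf} and Bernoulli's inequality, the characteristic function of their contribution has modulus at most
\[
(1+c\rho^{2\ell}|t|^2)^{-n'/(2\ell)}\le(1+c\rho^{2\ell}|t|^2n'/n_0)^{-r}.
\]
This has integral at most $C\rho^{-\ell r}(n')^{-r/2}$ over $\mathbb R^r$. Fourier inversion finishes the proof.
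\end{proof}

Let $Y'$, $\Delta'$, $P'_\Delta$ and $Q'_\Delta$ denote restrictions to the main rows, and let $\mathbf p$ be the vector of cell probabilities. Given $(X_i)_{i\le m}$, the law of $Y'$ depends only on $(\Delta,\xi)$. The chain rule and convexity therefore give
\begin{align}
\E\KL\bigl(\Law(Y'\mid\cH)\|P_f^{b_0}\bigr)
&\le\E\KL\bigl(\Law(\Delta'\mid\cH)\|\mathbf p^{b_0}\bigr)+\E\KL\bigl(\Law(Y'\mid\Delta,\xi)\|P'_\Delta\bigr)\notag\\
&=\E\KL\bigl(\Law(\Delta'\mid\cH)\|\mathbf p^{b_0}\bigr)+I(\xi;Y'\mid\Delta)+\E\KL(Q'_\Delta\|P'_\Delta).\label{eq:three}
\end{align}
The last term is controlled by \eqref{eq:both}. We bound the other two.

\paragraph{The cells.}
Given $\cH$ and $\Delta_1,\dots,\Delta_i$, the next cell is drawn from the empirical law of the remaining $m-i$ cells. The expected $\chi^2$ divergence of this empirical law from $\mathbf p$ is at most $qh^{-d}/(m-i)$. For $i<b_0$ we have $m-i\ge\eta m/(1+\eta)$. Also $h^{-d}\le2^d\nu_-(\nu/\nu_-)^{\max(s,1)}$. Using $\KL\le\log(1+\chi^2)$ and Jensen's inequality, the first term in \eqref{eq:three} is at most
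\[
m\log(1+Ch^{-d}/m)\le Cm\log(1+\nu/m).
\]

\paragraph{The moments.}
Given $\Delta$, the blocks are independent, so the mutual information is a sum over active blocks. Fix one, $V$, with side $H$, $k$ main rows and $n'\ge n$ auxiliary rows. Write $Q$ and $\tilde P$ for the restrictions of $Q_\Delta$ and $\tilde P_\Delta$ to its rows.

Under $Q$, the vector $\xi_V$ has the same law as under $P_\Delta$, namely that of a sum of $k+n'$ independent vectors in $[0,1]^r$. Let $\varphi$ be the Gaussian density with the same mean and covariance $(k+n')I_r$. Then $-\E_Q\log\varphi(\xi_V)\le\frac r2\log(k+n')+C$.

Under $\tilde P$, the conditional density $g(\xi_V\mid Y'_V)$ is a translate of the density in Lemma~\ref{lem:density}. Mutual information is at most the divergence from any product law. With superscripts denoting marginals,
\begin{align*}
I_Q(\xi_V;Y'_V)&\le\KL\bigl(Q^{\xi_V,Y'_V}\|\varphi\otimes\tilde P^{Y'_V}\bigr)
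=\KL\bigl(Q^{\xi_V,Y'_V}\|\tilde P^{\xi_V,Y'_V}\bigr)+\E_Q\log\frac{g(\xi_V\mid Y'_V)}{\varphi(\xi_V)}\\
&\le\KL(Q\|\tilde P)+C+\ell r\log(H/h)+\frac{rk}{2n}.
\end{align*}
There are at most $m/n\le\nu_-$ active blocks, and $\sum_Vk/n\le\nu_-$. Since $\log x\le x^d$ and $\sum_VH^d\le q$,
\[
\sum_V\log(H/h)\le\nu_-\log(H_0/h)+qH_0^{-d}\le C\nu_-\{1+\log(\nu/\nu_-)\}.
\]
Moreover, $\nu_-\{1+\log(\nu/\nu_-)\}\le Cm\log(1+\nu/m)$. With \eqref{eq:both}, we obtain
\[
I(\xi;Y'\mid\Delta)\le Cm\{\log(1+\nu/m)+\nu^{-2s/d}\}.
\]
Substitute these bounds in \eqref{eq:three}, and apply Lemma~\ref{lem:han} conditionally on $\cH$. This proves \eqref{eq:info}, and hence Proposition~\ref{prop:jitter}. \qed

\subsection{The upper bound}\label{app:upper}

The tables selected in Algorithm 2 are independent across clients. By \eqref{eq:fid}, their concatenation has divergence at most $CB\nu^{-2s/d}\le2\alpha^2$ from $P_f^B$, if $C_0$ is large. Pinsker's inequality gives faithfulness.

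Consider a client with $b=b_k\ge1$, and let $g\in\cF_b$ be nearest to $f$. Since $\Gamma_b\ge P_g^b/|\cF_b|$, inequality \eqref{eq:dv} shows that its output $Y$ satisfies
\[
\E\log\frac{dP_f^b}{d\Gamma_b}(Y)\le\log|\cF_b|+\KL(\E\cJ_{\cH_k}\|P_f^b)+b\log\int\frac{f^2}{g}\,d\mu
\le Cb^{d/(2s+d)}+Cb\nu^{-2s/d}.
\]
Add this to \eqref{eq:info} and use $b\nu^{-2s/d}\le1$. We get
\[
\E\KL(\cJ_{\cH_k}\|\Gamma_b)\le C\bigl(b_kw_k+b_k^{d/(2s+d)}\bigr).
\]
In particular $\cJ_{\cH_k}\ll\Gamma_b$ almost surely. By Lemma~\ref{lem:sim}, the expected message length satisfies the same bound.

Every client used, except possibly the last, has $b_k\ge m_k/2$. For such a client, $b_kw_k\gtrsim\min(b_k,N)\ge b_k^{d/(2s+d)}$, because $b_k\le B$ and $R\le N$. The last client has $b_k^{d/(2s+d)}\le R$. Finally, the greedy assignment minimizes $\sum_kb_kw_k$ subject to its capacities, which are at least $m_k/(1+\eta)$. Thus $\sum_kb_kw_k\le W((1+\eta)B)$. This proves the upper bound.

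\subsection{A faithful transcript retains the information of almost $B$ rows}\label{app:score}

Put $\delta=\eta/10$. Choose a smooth $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$, $\int\psi^2=1$ and $|\psi|\le1+\delta$. Choose $A$ so that a standard normal variable conditioned on $[-A,A]$ has variance at least $1-\delta$.

Partition $\cX$ into $J$ congruent dyadic cubes. Let $\psi_j$ be the copy of $\psi$ rescaled to cell $j$, so that $\int\psi_j^2d\mu=1/J$. Define
\[
f_\theta=1+a\sum_{j=1}^J\theta_j\psi_j,\qquad\theta\in[-A,A]^J,\qquad a=\frac{\tau}{\sqrt B},\qquad\tau=C_1\alpha,
\]
where $C_1$ is fixed below. There is a constant $c_1$ such that $aJ^{s/d}\le c_1$ implies $f_\theta\in\cF$ and $|f_\theta-1|\le\delta$. Take the finest partition satisfying this condition. For small $\alpha_0$ it exists, $J\asymp N$, and $\tau\le1$. Every cell has probability exactly $1/J$ under every $f_\theta$. Set
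\[
Z_{kj}=\sum_{x\in\cH_k}\frac{\psi_j(x)}{f_\theta(x)},\qquad v_{kj}=\E_\theta[Z_{kj}\mid T],\qquad t_k(\theta)=\sum_j\E_\theta v_{kj}^2 .
\]

\begin{lem}\label{lem:score}
For suitable $C_1$ and $\alpha_0$, every $\alpha$-faithful protocol has a $\theta$ with $\sum_kt_k(\theta)\ge(1-6\delta)B$. The messages may be real vectors.
\end{lem}

\begin{proof}
Let $Q_\theta$ be the law of $T$. Its density with respect to $Q_0$ is $L_\theta=\E_0[\prod_xf_\theta(x)\mid T]$, where the product is over all rows. This is a positive polynomial on $[-A,A]^J$, and $\partial_j\log L_\theta=a\sum_kv_{kj}$. For $k\ne k'$, conditional independence gives $\E_\theta v_{kj}v_{k'j}=\E_\theta Z_{kj}Z_{k'j}=0$.

Draw $\theta,\theta'$ independently from the standard Gaussian conditioned on $[-A,A]^J$. Apply the Poincar\'e inequality to $\sqrt{L_\theta}$ for each value of $T$, and integrate against $Q_0$. This gives
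\begin{equation}\label{eq:poinc}
\E\,d_H^2(Q_\theta,Q_{\theta'})\le\frac{\tau^2}{2B}\,\E\sum_kt_k(\theta).
\end{equation}

We now bound the left side from below. Let $u=\sum_j(\theta_j-\theta'_j)\psi_j$, and let $\|u\|$ be its $L^2(\mu)$ norm. Then $|u|\le4A$, $\int u\,d\mu=0$, and $2-2\delta\le\E\|u\|^2\le2$. For $y\in\cX^B$ put $S(y)=B^{-1/2}\sum_iu(y_i)$. Write $P=P_{f_\theta}^B$ and $P'=P_{f_{\theta'}}^B$. Direct calculation gives
\[
\E_PS-\E_{P'}S=\tau\|u\|^2,\quad\E_PS^2\le(1+\delta)\|u\|^2+C\tau^2,\quad\E_PS^4\le C,\quad d_H(P,P')\le C\tau .
\]
The same moment bounds hold for $P'$, and these constants do not depend on $C_1$.

Let $\phi$ be $S$ clipped to $[-G,G]$, so that $|S-\phi|\le S^2/G$. By \eqref{eq:hel}, replacing $S$ by $\phi$ changes the difference of means by at most $C\tau/G$. Fix $G$ so that this is at most $\delta\tau$, and then set $C_1=4G/\delta$.

Regard $\phi(Y)$ as a function of $T$. By faithfulness, for $\alpha_0$ small enough,
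\begin{align*}
\E_{Q_\theta}\phi-\E_{Q_{\theta'}}\phi&\ge\tau\|u\|^2-\delta\tau-4G\alpha=\tau(\|u\|^2-2\delta),\\
\max(\E_{Q_\theta}\phi^2,\E_{Q_{\theta'}}\phi^2)&\le(1+\delta)\|u\|^2+C\tau^2+G^2\alpha\le(1+\delta)\|u\|^2+\delta .
\end{align*}
Apply \eqref{eq:hel}, average over $\theta,\theta'$, and use Cauchy--Schwarz:
\[
\tau^2(2-4\delta)^2\le(8+12\delta)\,\E\,d_H^2(Q_\theta,Q_{\theta'}).
\]
Together with \eqref{eq:poinc}, this gives $\E\sum_kt_k(\theta)\ge B(1-2\delta)^2/(1+3\delta/2)\ge(1-6\delta)B$.
\end{proof}

\subsection{The price of information at one client}

\begin{lem}\label{lem:price}
For every $\theta$ and $k$, with $I_k=I(\cH_k;T)$ computed under $f_\theta$,
\[
t_k(\theta)\le\frac{m_k}{1-\delta}\qquad\text{and}\qquad t_k(\theta)\le\frac{\delta Bm_k}{M}+\frac{C\Lambda I_k}{w_k}.
\]
\end{lem}

\begin{proof}
Drop the index $k$. The first bound follows from $\E v_j^2\le\E Z_j^2=m\int\psi_j^2/f_\theta\,d\mu$. For the second, put
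\[
\lambda=\frac mJ,\qquad z=e+\frac1\lambda,\qquad\kappa=1+\frac{2z\lambda+\log(4M/(\delta B))}{\log z}.
\]
Let $\bar v_j$ be $v_j$ clipped to $[-2\kappa,2\kappa]$. Then $v_j^2=\bar v_jv_j+|v_j|(|v_j|-2\kappa)_+$. We bound the two terms in reverse order.

\emph{Large values.} Let $n_j\sim\mathrm{Bin}(m,1/J)$ count the client's rows in cell $j$, so that $|Z_j|\le2n_j$. Let $n^\circ\sim\mathrm{Bin}(m-1,1/J)$. The function $|v|(|v|-2\kappa)_+$ is convex. Jensen's inequality, size biasing and the bound $1+n^\circ\le2^{n^\circ}$ give
\begin{align*}
\E|v_j|(|v_j|-2\kappa)_+&\le4\E\,n_j^2\mathbf 1\{n_j>\kappa\}=4\lambda\,\E(1+n^\circ)\mathbf 1\{n^\circ>\kappa-1\}\\
&\le4\lambda z^{1-\kappa}\E(2z)^{n^\circ}\le4\lambda z^{1-\kappa}e^{2z\lambda}=\lambda\delta B/M .
\end{align*}
The sum over $j$ is at most $\delta Bm/M$.

\emph{Clipped values.} Fix a value of $T$ and let $g=\sum_j\bar v_j\psi_j/f_\theta$. Under $f_\theta$, this function has mean zero, second moment at most $2|\bar v|^2/J$, and $|g|\le4\kappa$. Set $x=\log(1+\kappa/\lambda)$ and $\beta=x/(4\kappa)$. For $|y|\le x$ we have $e^y-1-y\le y^2(e^x-1)/x$. Therefore
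\[
m\log\int e^{\beta g}f_\theta\,d\mu\le2\lambda\beta^2|\bar v|^2\frac{\kappa}{\lambda x}=\frac\beta2|\bar v|^2\le\frac\beta2\langle\bar v,v\rangle .
\]
Apply \eqref{eq:dv} to the posterior and the prior of $\cH$, with the function $\beta\sum_{y\in\cH}g(y)$, whose posterior mean is $\beta\langle\bar v,v\rangle$. Averaging over $T$ yields $\E\langle\bar v,v\rangle\le2I/\beta=8\kappa I/x$.

It remains to show that $\kappa/x\lesssim\Lambda/w$. Since $J\asymp N$, we have $w\asymp\log(1+1/\lambda)$. If $\lambda\ge1$, then $w\asymp1/\lambda$ and $\lambda\le\kappa\lesssim\lambda+\log(M/B)$. Hence $x\ge\log2$ and $\kappa/x\lesssim\{1+w\log(M/B)\}/w$. If $\lambda<1$, then $\log z\asymp w\gtrsim1$ and $x\gtrsim w$. Hence $\kappa/x\lesssim\{1+\log(M/B)/w\}/w$. Both bounds are $O(\Lambda/w)$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

Fix an $\alpha$-faithful protocol, take $\theta$ from Lemma~\ref{lem:score}, and set
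\[
b_k=(1-\delta)\bigl(t_k(\theta)-\delta Bm_k/M\bigr)_+ .
\]
Then $0\le b_k\le m_k$ and $\sum_kb_k\ge(1-\delta)(1-7\delta)B\ge(1-\eta)B$. By Lemma~\ref{lem:price},
\[
W((1-\eta)B)\le\sum_kb_kw_k\le C\Lambda\sum_kI_k .
\]
By Lemma~\ref{lem:transcript}, the last sum is at most the cost.

We finally show that the cost is at least $cR$. Suppose first that $B$ exceeds a large constant. Take the finest dyadic partition with $J'\le c_2R$ cells, where $c_2$ is small. Consider the densities $1+c(J')^{-s/d}\sum_j\sigma_j\psi_j$ on this partition, with $\sigma\in\{-1,1\}^{J'}$. They lie in $\cF$. By the Varshamov--Gilbert bound, at least $2^{J'/8}$ of them have pairwise squared Hellinger distances at least $c(J')^{-2s/d}$.

On $B$ real rows, maximum likelihood over this family errs with probability at most $2^{J'}\exp\{-cB(J')^{-2s/d}\}\le1/4$, provided that $c_2$ is small. On the synthetic table it errs with probability at most $1/4+\alpha\le1/2$. For $\sigma$ uniform on the family, Fano's inequality gives $I(\sigma;T)\ge(J'/16-1)\log2\ge cR$. This information is at most the entropy of the posted string given $U$, and hence at most the cost.

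For bounded $B$, choose two members of $\cF$ at total variation distance at least $3\alpha_0$. Their output laws are at distance at least $\alpha_0$. The event that no bit is posted depends only on $U$, as does the output on that event. So a bit is posted with probability at least $\alpha_0\ge cR$. \qed

\section{Other proofs}

\subsection{Proof of Theorem~\ref{thm:leak}}

Use the partition of Appendix~\ref{app:score} and the density $f_\theta$ supplied by Lemma~\ref{lem:score}. For each $k$, the attack draws $\tilde\cH_k$ from the conditional law of $\cH_k$ given $T$ under $f_\theta$, using fresh randomness. It lists the cells occupied by $\tilde\cH_k$.

Let $n_{kj}$ be the cell counts of $\cH_k$, and use tildes for quantities computed from $\tilde\cH_k$. The two datasets are conditionally i.i.d.\ given $T$. Hence
\[
t_k(\theta)=\sum_j\E Z_{kj}\tilde Z_{kj}\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2\sum_j\E\,n_{kj}\tilde n_{kj}.
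\]
For nonnegative integers $n,\tilde n$,
\[
n\tilde n\le\mathbf 1\{n\ge1,\tilde n\ge1\}+n(n-1)+\tilde n(\tilde n-1).
\]
Indeed, if both are positive, use $n\tilde n\le(n^2+\tilde n^2)/2$ and $n^2/2\le1/2+n(n-1)$.

Both counts have law $\mathrm{Bin}(m_k,1/J)$, so $\sum_j\E\,n_{kj}(n_{kj}-1)\le m_k^2/J$, and likewise for $\tilde n_{kj}$. The indicators sum to the number of hits. Its expectation is therefore at least
\[
(1-4\delta)(1-6\delta)B-\frac2J\sum_km_k^2\ge(1-\eta)B-\frac2J\sum_km_k^2 .
\]
A cell chosen independently of the data contains a row of client $k$ with probability at most $m_k/J$. This gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Let $Z_{kj}=\sum_{x\in\cH_k}\chi_j(x)$. Since $\chi_j=\pm1$, the vector $Z_k=(Z_{kj})_j$ is sufficient for client $k$'s data. Each coordinate takes at most $m+1$ values. The clients send these vectors, and the server samples from $P_0^m$ conditioned on each of them and keeps $B$ rows. This protocol is exact, which proves the upper bound.

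For the lower bound, put $\tau=16\alpha$, $a=\tau/\sqrt B$ and $v_{kj}=\E_0[Z_{kj}\mid T]$. Let $P_j=(1+a\chi_j)P_0$, and let $Q_j$ be the corresponding law of $T$. Take $\alpha_0$ small enough that $a\le1/2$ and $Ma^2\le\tau^2/\eta\le1$. For $n\le M$ independent rows from $P_0$,
\[
\E_0\Bigl\{\prod_{i\le n}(1+a\chi_j(X_i))-1-a\sum_{i\le n}\chi_j(X_i)\Bigr\}^2=(1+a^2)^n-1-na^2\le(na^2)^2 .
\]
With $n=B$, Khintchine's inequality gives $2\TV(P_j^B,P_0^B)\ge\tau/\sqrt2-\tau^2$. The variables $v_{kj}$ are orthogonal across $k$ by Lemma~\ref{lem:transcript}. Taking $n=M$ and conditioning on $T$ therefore gives
\[
2\TV(Q_j,Q_0)\le a\Bigl(\sum_k\E_0v_{kj}^2\Bigr)^{1/2}+\tau^2/\eta .
\]
Faithfulness gives $\TV(Q_j,Q_0)\ge\TV(P_j^B,P_0^B)-2\alpha$. For small $\alpha_0$, these inequalities imply $\sum_k\E_0v_{kj}^2\ge B/16$ for every $j$.

Under $P_0$, the vector $(\chi_j)_j$ is centered, has identity covariance and has norm $\sqrt D$. By Lemma~\ref{lem:clt}, we can generate a standard Gaussian $G_k$ from $Z_k$ and fresh randomness so that $\E|Z_k-\sqrt mG_k|^2\le25D^2\log^2(em)$. Applying \eqref{eq:dv} to linear functions, and then data processing, gives $\E|\E[G_k\mid T]|^2\le2I(G_k;T)\le2I_k$. Hence
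\[
\frac{BD}{16}\le\sum_{k,j}\E_0v_{kj}^2\le4m\sum_kI_k+50KD^2\log^2(em).
\]
The last term is at most $\eta KmD/32\le BD/32$. Thus $\sum_kI_k\ge BD/(128m)\ge\eta KD/128$, and Lemma~\ref{lem:transcript} finishes the proof. \qed

\subsection{Proof of Remark~\ref{rem:private}}\label{app:private}

In Steps 3 and 4 of Algorithm 1, round the argument of $\Phi$ down to a grid of mesh $1/\lceil\nu^{s/d}\rceil$. In Appendix~\ref{app:fid}, evaluate $p_V$ at the corresponding rounded point. The density of $\tilde P_\Delta$ is again a function of $\xi$, and each $\omega_i$ increases by at most $C\nu^{-s/d}$. So \eqref{eq:fid} still holds, and its proof does not need the shuffle. Faithfulness follows as in Appendix~\ref{app:upper}.

To perform Steps 4 and 5, the server needs only $\xi$ and the numbers of main and auxiliary rows in each cell. The counts take $O(\min(m,h^{-d})\log(m+h^{-d}))=O(\nu_-\log(m\nu))$ bits. The vector $\xi$ has at most $r\nu_-$ coordinates, each with at most $m\lceil\nu^{s/d}\rceil^\ell+1$ possible values, so it also takes $O(\nu_-\log(m\nu))$ bits. For equal clients with $M=O(B)$, we have $K\min(m,N)\lesssim B\log(1+N/m)$ and $\log(m\nu)\lesssim\log(B/\alpha)$. Corollary~\ref{cor:equal} then gives the stated comparison. \qed

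\end{document}
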